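# Sensor Calibration under Unknown Dependence: Exact Sample Size and the Value of the Full Record

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

## Abstract

A recent finite sensor model asks how many paid calibration episodes are needed to certify a policy's error, coverage and sensing cost when the dependence between two references is unknown. The minimum sample size was known up to a constant factor for failure probabilities at most 0.1. We determine it exactly throughout that range, by a finite recursion of two-point Neyman–Pearson problems. The formula is optimal among all randomized learners, although the likelihood-ratio ordering of the data changes with the parameter. In the same range, the full record needs strictly fewer episodes than reference disagreement alone, for every attainable target that requires training. We also obtain the optimal leading constants. When coverage is the binding constraint, the relative second-order term has order the margin to the power 2/3 and involves the first zero of the Airy function.

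## 1. Purpose and relation to previous work

The addendum [1] studies the least number $n^*$ of calibration episodes that certifies a deployment policy with failure probability δ. For a margin $w$ recalled below, its main result (Theorem 5) is

$$\frac{\mathrm{kl}(1-\delta,\delta)}{84w^2}\le n^*\le\Big\lceil\frac{\log(2/\delta)}{2w^2}\Big\rceil. \tag{1}$$

At $\delta=0.1$ the two sides differ by a factor of about 72. Three mathematical questions are left open there: the exact value of $n^*$, whether the primary readings reduce it, and its optimal leading constants. Theorems 8–10 answer them for $\delta\le0.1$, the range of the rate statement in [1]. We know of no other improvement of (1).

Certification here is a confidence-interval problem with a prescribed interval shape. The closest method is the Push algorithm of Asparouhov and Lorden, extended by Bartroff and Chakraborty [2]. It passes unused error probability along a recursion, as ours does, and is optimal among grid-valued intervals monotone in a given scalar statistic. Exact minimax intervals for location families were obtained by P. J. Huber [3] and by Zeytinoglu and Mintz [4].

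These results do not determine $n^*$. The calibration record forms a curved family, so optimal tests at different parameters use different statistics and need not be nested. Our main step is to build nested tests without any loss in the worst-case error.

## 2. Model and certification contract

### 2.1 One episode

The model is that of [1]. A controller reports a fair target bit or abstains. Its primary sensor has three modes, drawn with probabilities $2/5,2/5,1/5$. These copy the input with error $1/10$, invert it with error $1/10$, or return a fair coin. The sensor first reads a known zero. With probability $1/4$ its mode is then redrawn, and it reads the target in the resulting *current mode*.

The controller may then buy up to two reference readings of the target, in order. Their error pair is independent of everything else. It equals $00,01,10,11$ with probabilities $3/5+t,\ 1/5-t,\ 1/5-t,\ t$, where $t\in[0,1/25]$ is unknown.

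### 2.2 Calibration and deployment

A randomized policy is *valid at $t$* if, conditional on each current mode, it reports with probability at least γ, errs on at most a tenth of that probability, and buys at most $b$ references on average.

A learner sees all four readings from each of $n$ independent episodes, without labels. It may randomize, and it outputs a policy. The contract is

$$P_t\{\text{the output is valid at }t\}\ge1-\delta\qquad\text{for every }t\in[0,1/25]. \tag{PC}$$

Let $n^*$ be the least $n$ for which (PC) can be met. Let $n_D^*$ be the same quantity for learners that see only whether the references disagree. We assume $0<\gamma<3/4$, $19\gamma/8<b\le2$ and $0<\delta<1/2$. Smaller budgets give $n^*=\infty$ [1].

### 2.3 Inherited results

Put $x=1/5-t$, so that $x\in X=[x_0,1/5]$ with $x_0=0.16$. From now on laws are indexed by $x$. We use two results of [1].

First, by [1, Proposition 1], each record falls into one of three categories $D,+,-$, where $D$ is disagreement. The counts $(n_D,n_+,n_-)$ are sufficient, and the category law is

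$$p(x)=(2x,\ c_+-x,\ c_--x),\qquad c_+=0.6152,\quad c_-=0.3848.$$

Write $\eta=c_+-c_-=0.2304$.

Second, by [1, Theorem 3], some policy is valid throughout $[x,y]\subset X$ exactly when $8x\gamma\le8x-2y$ and $(1+8x)\gamma\le b(8x-2y)$. An attaining policy is given there explicitly and depends continuously on the endpoints. The two conditions say

$$y\le G(x):=\min\Big\{4(1-\gamma)x,\ \ 4\Big(1-\frac\gamma b\Big)x-\frac{\gamma}{2b}\Big\}. \tag{2}$$

The validity criteria are affine in the parameter, so validity at $x$ and $y$ implies validity between them. Both $G(x)-x$ and $G(x)/x$ are nondecreasing.

The margins $w_{\rm cov}$ and $w_{\rm cost}$ of [1] are the two expressions in (2) at $x_0$, each minus $x_0$. Their minimum is $w=G(x_0)-x_0>0$. We assume $w<1/25$, since otherwise $n^*=0$.

## 3. Likelihood ratios and thinning

A *test* is a function ψ from count vectors to $[0,1]$, with mean $P_x\psi$. For a pair $x<y$, its size is $P_x\psi$, its power is $P_y\psi$, and its miss probability is $1-P_y\psi$. A test is *increasing* if it cannot decrease when one record moves up in the order $-<+<D$. Its mean is then nondecreasing in $x$.

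Put $S_\kappa=n_D-\kappa n_-$. A *threshold test* of slope $\kappa>0$ and level $m$ equals 1 where $S_\kappa>m$ and 0 where $S_\kappa<m$. Its values on the line $S_\kappa=m$ are arbitrary. Such tests are increasing.

Let π and $q$ be positive category laws with $q/\pi$ strictly increasing in the above order. Their log likelihood ratio is $\ell S_\kappa$ plus a constant, where

$$\ell=\log\frac{q_D\pi_+}{\pi_Dq_+},\qquad \kappa=\frac1\ell\log\frac{q_+\pi_-}{\pi_+q_-}. \tag{3}$$

By the Neyman–Pearson lemma, threshold tests of this slope have least size for their power. Write $\kappa(x,y)$ for the slope of the pair $p(x),p(y)$.

**Proposition 1 (slope bounds).** On $X$, the slope $\kappa(x,y)$ increases in each argument, and

$$0.266<\kappa(x,y)\le0.336+1.74(x-x_0). \tag{4}$$

Fix $1<r\le\sqrt{5/4}$ and put $\bar\kappa(v)=\kappa(v/r,v)$, where $v/r,v\in X$. Then

$$0<\bar\kappa'(v)\le\min\{4.24,\ 1/p_-(v)-0.9\},\qquad v\bar\kappa'\le\bar\kappa+2.8\bar\kappa^2. \tag{5}$$

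*Proof.* Write the logarithms in (3) as integrals. Then $\ell=\int_x^y\omega$, and $\kappa(x,y)$ is the ω-weighted mean of χ over $[x,y]$, where

$$\omega(s)=\frac{c_+}{s\,p_+(s)},\qquad\chi(s)=\frac{\eta s}{c_+p_-(s)}.$$

The function χ is increasing and convex, with $\chi(0.16)=0.26655\ldots$ and $\chi(0.2)=0.40531\ldots$. This gives monotonicity and the lower bound. Since ω decreases, the weighted mean is at most the unweighted mean. Bounding χ by its chord over $X$ completes (4).

Let $\mathbb E$ denote the weighted mean over $[v/r,v]$. Substituting $s=vu$ and differentiating gives

$$v\bar\kappa'=\mathbb E[s\chi']+\operatorname{Cov}(\chi,\,s/p_+),\qquad s\chi'=\chi+(c_+/\eta)\chi^2.$$

The interval has length below 0.0212, while $\chi'\le4.22$ and $(s/p_+)'\le3.57$. Hence the covariance lies in $[0,0.0017]$ and $\operatorname{Var}\chi\le0.002$. With $c_+/\eta<2.671$ and $\bar\kappa>0.266$, this proves the second bound in (5). The first follows from $\bar\kappa'\le\chi'(v)+0.011$, $p_-\chi'\le0.78$ and $p_-\le0.2248$. □

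**Proposition 2 (thinning).** Let φ be increasing, and let $x\le x'$ in $X$ with $G(x')\le1/5$. There are tests $\phi^{x'}$, pointwise nonincreasing in $x'$, with $\phi^x=\phi$ and

$$P_{x'}\phi^{x'}=P_x\phi,\qquad P_{G(x')}\phi^{x'}\ge P_{G(x)}\phi.$$

*Proof.* Keep each $D$ with probability $\lambda=x/x'$, and otherwise replace it by a fair sign. This maps $p(v)$ to $p(\lambda v)$. Let $\phi^{x'}$ be the conditional mean of φ after this operation. The displayed claims follow from $\lambda G(x')\ge G(x)$. Using the same uniform marks and signs for every λ proves monotonicity. □

The Fisher informations of a full record and of a disagreement bit are

$$I(x)=\frac2x+\frac1{p_+}+\frac1{p_-},\qquad I_D(x)=\frac2x+\frac4{1-2x}.$$

Both decrease on $X$. Their maxima are $I_0=19.145\ldots$ and $I_{D,0}=625/34=18.382\ldots$. Since $p$ is affine,

$$\mathrm{KL}(p(x),p(y))=\int_x^y(s-x)I(s)\,ds.$$

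By data processing, a test of $x_0$ against $x_0+w$ with both errors at most 0.1 requires

$$nI_0w^2/2\ge\mathrm{kl}(0.9,0.1)>1.757. \tag{6}$$

For disagreement bits, (6) holds with $I_{D,0}$.

## 4. A finite testing recursion

Define $x_{k+1}=G(x_k)$, and let $K\ge1$ be the last index with $x_K<1/5$. For $k<K$, let $g_{n,k}(\beta)$ be the least size at $x_k$ of a test whose miss probability at $x_{k+1}$ is at most β. Set $g_{n,k}(\beta)=\infty$ for $\beta<0$. This function is computed by sorting the $\binom{n+2}2$ count vectors by likelihood ratio.

Put

$$\alpha_K=0,\qquad\alpha_k=g_{n,k}(\delta-\alpha_{k+1})\quad(k=K-1,\dots,0). \tag{7}$$

Say that $n$ *passes* if $\alpha_0\le\delta$. Let $N$ be the least $n$ that passes.

**Lemma 3 (passing criterion).** The sequence $\alpha_k$ is nonincreasing in $k$. An integer $n$ passes exactly when there are $a_0,\dots,a_K\in[0,\delta]$ with

$$g_{n,k}(\delta-a_{k+1})\le a_k\qquad(k<K). \tag{8}$$

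It suffices to satisfy (8) for $k\le j$, for some $j<K$ with $a_{j+1}=a_j$. The number $N$ is finite, and every $n\ge N$ passes.

*Proof.* Proposition 2 gives $g_{n,k+1}\le g_{n,k}$. Each function is also nonincreasing in β and in $n$. Backward induction now gives $\alpha_k\ge\alpha_{k+1}$, and shows that (8) implies $\alpha_k\le a_k$. Conversely, if $n$ passes, take $a_k=\alpha_k$. A sequence with $a_{j+1}=a_j$ can be continued as a constant. Finiteness follows from $g_{n,0}(\delta/2)\to0$. □

**Lemma 4 (lower bound for all learners).** If (PC) can be met with $n$ episodes, then $n$ passes.

*Proof.* Put $y_0=x_0$ and $y_{k+1}=G(y_k)+\epsilon$, with $\epsilon>0$ small enough that $y_K\in X$. Let $E_k$ be the event that the output is valid at $y_k$. By (2) these events are disjoint.

Let $\phi_k$ be the conditional probability, given the counts, that none of $E_0,\dots,E_k$ occurs. Put $a_k=P_{y_k}\phi_k\in[0,\delta]$. Then

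$$a_{k+1}+P_{y_{k+1}}(1-\phi_k)=1-P_{y_{k+1}}(E_{k+1})\le\delta.$$

Tests lie in a finite-dimensional cube. A subsequential limit as $\epsilon\downarrow0$ therefore gives (8). □

## 5. Nested tests between the recursion points

To turn (7) into a learner, we need tests at all intermediate parameters that decrease pointwise as the parameter increases.

Fix three consecutive points $(u_0,u_1,u_2)=(x_k,x_{k+1},x_{k+2})$ with $k\le K-2$. Put $r=u_1/u_0$ and $\sigma=1-1/r$. Since $u_2/u_1\ge r$, we have $r\le\sqrt{5/4}$ and $\sigma<0.106$. The case $k=0$ gives

$$w<0.0189. \tag{9}$$

Throughout this section assume $nw\ge9$, so that $n\ge476$. We are given two tests.

- The test φ is a threshold test of slope $\kappa_0=\kappa(u_0,u_1)$. For the pair $u_0,u_1$ it has size $\alpha<1/2$ and miss probability $\beta<1/2$. Necessarily $\beta>0$.
- The test $\tilde\phi$ is a threshold test of slope $\kappa_1=\kappa(u_1,u_2)$ and level $m$. For the pair $u_1,u_2$ it has size below $1/2$ and miss probability in $[\beta,1/2)$.

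Proposition 1 gives $\kappa_0=\bar\kappa(u_1)\le\kappa_1\le\bar\kappa(u_2)$. Define

$$\kappa^+(y)=\bar\kappa(y)+0.6(y-u_1).$$

### 5.1 A range of slopes preserves both errors

**Lemma 5 (slope tolerance).** Let $y\in[u_1,u_2]$ and $\kappa_0\le\kappa\le\kappa^+(y)$. Every threshold test ψ of slope κ with $P_y\psi=1-\beta$ satisfies $P_{y/r}\psi\le\alpha$.

*Proof.* We construct a null law, stochastically larger than $p(y/r)$, against which ψ is optimal. For $v\in[u_1,y]$ put

$$q(v)=p(v),\qquad\pi(v)=p(v/r)+\sigma(v-u_1)\,[\epsilon_1(1,-1,0)+\epsilon_2(0,1,-1)].$$

Here $0\le\epsilon_1\le0.3$, $0\le\epsilon_2\le1$ and $\epsilon_1\epsilon_2=0$. Write $L_D=\log(q_D/\pi_D)$ and $L_\pm=\log(\pi_\pm/q_\pm)$. Then $\ell=L_D+L_+$, and the slope is $(L_--L_+)/\ell$.

*Step 1: the available slopes.* First let $\epsilon_1=0$, so that $L_D=\log r$. We have $0<L_+<L_-$, because

$$(2v-u_1)/q_+<0.58<u_1/q_-.$$

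At $\epsilon_2=1$, differentiation in $v$ gives

$$L_-'=\frac{\sigma u_1}{q_-\pi_-},\qquad L_+'=\frac{\sigma(2c_+-u_1)}{q_+\pi_+},\qquad\frac{L_-'}{L_+'}\le\frac{0.2}{1.0304}\Big(\frac{0.4152}{0.1848}\Big)^2<1.$$

Thus the slope decreases in $v$, and at $y$ it is at most $\kappa_0$.

Next let $\epsilon_2=0$. The inequalities $1-1/a\le\log a\le a-1$ give $L_D\ge0.97\sigma$, $L_+\ge0.35\sigma$ and $L_-\le1.083\sigma$. Increasing $\epsilon_1$ increases the slope. Together with direct substitution in π, this yields

$$\ell\ge1.32\sigma,\qquad0.266<\text{slope}<0.56,\qquad\pi_D\ge0.7\pi_+,\qquad\pi_+\ge2\pi_-. \tag{10}$$

At $v=y$, raise $\epsilon_1$ from 0 to 0.3, and put $\Delta=0.3\sigma(y-u_1)$. Then $L_+$ falls by some $d_1\ge2.19\Delta$, and $L_D$ falls by some $d_2\ge2.5\Delta$. Initially $\ell=\int_{y/r}^y\omega\le1.69\sigma$. The slope therefore rises from $\bar\kappa(y)$ by at least

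$$\frac{d_1+0.266(d_1+d_2)}{1.69\sigma}\ge0.6(y-u_1).$$

By continuity, some permitted $(\epsilon_1,\epsilon_2)$ gives slope exactly κ at $v=y$. Fix that choice.

*Step 2: the derivative of the optimal size.* Let $\Pi_v$ be the count law under $\pi(v)$. Let $f(v)$ be the least $\Pi_v$-size of a test with $P_v$-power $1-\beta$. This function is continuous, and $f(u_1)=\alpha$. We show that its upper right derivative is nonpositive.

Fix $v$, let ρ be the slope there, and take an optimal test ξ that depends only on $S_\rho$. Let $m'$ be the least value of $S_\rho$ on its support, and Λ the likelihood ratio at that value. When $v$ increases slightly, the power of ξ increases. We can restore it by lowering ξ on the line $S_\rho=m'$. Hence

$$D^+f(v)\le\partial_v\Pi_v\xi-\Lambda^{-1}\partial_vP_v\xi. \tag{11}$$

The test ξ is a mixture of $1\{S_\rho\ge m'\}$ and $1\{S_\rho>m'\}$. We treat the first. For the second, only the open and closed interval endpoints below are exchanged.

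Differentiate one record at a time. For a count vector of the other $n-1$ records, put $U=S_\rho+1-m'$. The right side of (11) equals $-n\,\mathbb E\,W(U)$, with expectation under $\pi(v)^{n-1}$, where

$$W(U)=\Big(\frac{2\pi_D}{q_D}e^{\ell U}-\frac2r-\sigma\epsilon_1\Big)1_{[0,1)}(U)+\Big(\frac{\pi_D}{q_D}e^{\ell U}-\frac1r-\sigma\epsilon_2\Big)1_{[1,1+\rho)}(U).$$

It remains to prove $\mathbb E\,W\ge0$.

*Step 3: the sign.* If $\epsilon_1=0$, then $W\ge0$ pointwise. Indeed, $\pi_D/q_D=1/r$ and $e^\ell\pi_D/q_D=\pi_+/q_+\ge1=1/r+\sigma$.

If $\epsilon_2=0$, then $\pi_D/q_D\ge1/r$, and (10) gives

$$\frac r\sigma W(U)\ge(2.64U-0.34)\,1_{[0,1)}(U)+1.32\cdot1_{[1,1+\rho)}(U). \tag{12}$$

The right side is at least $-0.34$, and it is negative only when $0\le U<0.13$. We match each vector in that range with a vector that compensates for it.

- Suppose $2n_-\ge n_++1$. Change one $-$ to $+$. The probability is multiplied by $n_-\pi_+/((n_++1)\pi_-)\ge1$. The new $U$ lies in $(0.266,0.69)$, where the right side of (12) exceeds 0.34.
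- Suppose $2n_-\le n_+$. Since $P_v(n_D\ge m')>1/2$, Cantelli's inequality gives $m'\le0.4n+\sqrt n/2$. Thus $n_++(1+\rho)n_-=n-m'-U\ge0.57n$, and so $n_+\ge0.32n$. Change one $+$ to $D$. The probability is multiplied by $n_+\pi_D/((n_D+1)\pi_+)>0.32$. The new $U$ lies in $[1,1.13)$, and $0.32\cdot1.32>0.34$.

Both maps are injective, and their ranges are disjoint. Hence $\mathbb E\,W\ge0$, and $f$ is nonincreasing.

Finally, ψ is increasing, and it is optimal for $\pi(y)$ against $p(y)$. Therefore $P_{y/r}\psi\le\Pi_y\psi=f(y)\le\alpha$. □

### 5.2 Rotating the threshold line

**Lemma 6 (power comparison).** If $y\in[u_1,u_2]$ and $\kappa^+(y)\le\kappa_1$, then

$$P_y\{S_{\kappa^+(y)}\ge m\}\le1-\beta.$$

*Proof.* Choose $h\in[0,u_2-y]$ with $\bar\kappa(y+h)=\kappa^+(y)$. By (5), $8h\ge y-u_1$. For $v\in[y,u_2]$ put

$$\rho(v)=\min\{\kappa_1,\max(\kappa^+(y),\bar\kappa(v))\}.$$

This slope is constant on $[y,y+h]$. Let a level $\mu(v)$ rise from $m-1$ at $y$ to $m$ at $u_2$, at rate at most $n$ on $[y,y+h]$ and at most $n/9$ afterwards. This is possible because

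$$nh+n(u_2-y-h)/9\ge n(u_2-u_1)/9\ge1.$$

Put $U=S_{\rho(v)}-\mu(v)$ and $F(v)=P_v\min\{1,\max(U,0)\}$. Then

$$F(y)\ge P_y\{S_{\kappa^+(y)}\ge m\},\qquad F(u_2)\le P_{u_2}\tilde\phi\le1-\beta.$$

Since $F$ is Lipschitz, it suffices to prove $F'\ge0$ almost everywhere.

Join two count vectors by an edge when one arises from the other by changing a sign $\pm$ to $D$. The $v$-derivative of the mean of a fixed function is a weighted sum of its increments along these edges. The weight of an edge is the probability of its lower endpoint times $n_\pm/p_\pm$. Equivalently, it is the probability of its upper endpoint times $n_D/(2v)$.

An edge changes $U$ by at least 1, so no edge has both ends in the band $0<U<1$. At a vector in the band, upward edges have increment $1-U$ and downward edges have increment $U$. All other increments are nonnegative. Consequently

$$F'\ge P_v\Big[1_{\{0<U<1\}}\Big(\min\Big\{\frac{n_D}v,\ \frac{n_+}{p_+}+\frac{n_-}{p_-}\Big\}-\mu'-\rho'n_-\Big)\Big]. \tag{13}$$

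We next locate the band. One record contributes variance at most $0.24+0.175\kappa_1^2+0.149\kappa_1<0.36$ to $S_{\kappa_1}$. Both errors of $\tilde\phi$ are below $1/2$, so Cantelli's inequality gives

$$P_{u_1}S_{\kappa_1}-0.6\sqrt n\le m\le P_{u_2}S_{\kappa_1}+0.6\sqrt n.$$

Put $e=u_1-x_0$. By (4), $\kappa_1p_-(u_1)\le(0.336+1.74e)(0.2248-e)<0.076$. Also $0.6/\sqrt n+1/n<0.03$. On the band, $s=S_\rho/n$ therefore satisfies

$$0.214+2e\le s\le0.4,\qquad n_D=ns+\rho n_-,\qquad n_++(1+\rho)n_-=n(1-s).$$

Where $\rho'=0$, both terms of the minimum in (13) exceed $n\ge\mu'$. For the first use $v\le0.2$. For the second use $2p_-\le p_+\le0.4552$.

Elsewhere $\rho=\bar\kappa(v)\le\kappa_1$ and $\mu'\le n/9$. By (5),

$$\frac{n_+}{p_+}+\frac{n_-}{p_-}-\rho'n_-\ge0.9(n_++n_-)>\frac n9.$$

Convexity and (4) give $2.8\rho^2/(1+\rho)\le0.237+2.3e$. Using (5) again,

$$n_D-v\rho'n_-\ge ns-2.8\rho^2n_-\ge n[0.214+2e-0.786(0.237+2.3e)]>0.027n>\frac{vn}9.$$

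Thus (13) is nonnegative. □

### 5.3 Interpolation

**Proposition 7 (nested interpolation).** There are tests $\psi_x$, $x\in[u_0,u_1]$, pointwise nonincreasing in $x$, with

$$\phi\ge\psi_x\ge\tilde\phi,\qquad P_x\psi_x\le\alpha,\qquad P_{G(x)}\psi_x=1-\beta.$$

*Proof.* Write $H_\kappa=1\{S_\kappa\ge m\}$, which is nonincreasing in κ. Lemma 6 at $y=u_1$ gives $P_{u_1}H_{\kappa_0}\le P_{u_1}\phi$. The two tests have the same slope, and every count vector has positive probability. Hence $\phi\ge H_{\kappa_0}$.

Form a continuous, pointwise nonincreasing path of tests from φ to $\tilde\phi$, in three stages.

1. Raise the level at slope $\kappa_0$, lowering the values on each line continuously, until $H_{\kappa_0}$ is reached.
2. Pass through the finitely many distinct tests $H_\kappa$, $\kappa_0\le\kappa\le\kappa_1$, joining consecutive ones linearly.
3. Join $H_{\kappa_1}$ linearly to $\tilde\phi$.

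Consecutive tests in stage 2 differ only on one line $S_\kappa=m$. Thus every test on the path is a threshold test with slope in $[\kappa_0,\kappa_1]$. After stage 1 the level is $m$.

For $y=G(x)$ we have $P_y\phi\ge1-\beta\ge P_y\tilde\phi$. Let $\psi_x$ be the last test on the path with $P_y$-mean at least $1-\beta$. Its mean equals $1-\beta$. All these means increase with $y$, so $\psi_x$ is nonincreasing in $x$.

If the slope of $\psi_x$ exceeds $\kappa^+(y)$, then $\psi_x\le H_{\kappa^+(y)}$, and Lemma 6 forces equality. In every case, therefore, $\psi_x$ is a threshold test with a slope in $[\kappa_0,\kappa^+(y)]$. Since $x\le y/r$, Lemma 5 gives $P_x\psi_x\le\alpha$. □

## 6. Exact sample size and its consequences

### 6.1 The recursion is attained

**Theorem 8 (exact calibration sample size).** Let $N$ be defined by (7). For every $\delta\le0.1$,

$$n^*=N.$$

For every $\delta<1/2$ we have $N\le n^*\le\max\{N,\lceil9/w\rceil\}$, and $n^*=N$ if $K=1$.

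*Proof.* Lemma 4 gives $n^*\ge N$. Suppose that $n$ passes, and that $K=1$ or $nw\ge9$. We construct a learner.

Let $\phi_k$ be an optimal threshold test for $x_k,x_{k+1}$, with size $\alpha_k$ and miss probability $\beta_k=\delta-\alpha_{k+1}$. By Lemma 3 the $\beta_k$ are nondecreasing. Put $x^\dagger=G^{-1}(1/5)\in(x_{K-1},x_K]$, and define $\psi_x$ as follows.

- On $[x_k,x_{k+1})$ with $k\le K-2$, apply Proposition 7 to $\phi_k,\phi_{k+1}$.
- On $[x_{K-1},x^\dagger)$, apply Proposition 2 to $\phi_{K-1}$.
- On $[x^\dagger,1/5]$, put $\psi_x=0$.

The whole family is pointwise nonincreasing. Draw an independent uniform $V$ on $[0,1]$ and set

$$\hat x=\inf\{x\in X:\ \psi_x(n_D,n_+,n_-)\le V\}.$$

Output the policy of Section 2.3 for the interval $[\hat x,G(\hat x)]\subset X$.

Let $x<1/5$ lie in $[x_k,x_{k+1})$. The event $\hat x>x$ has probability at most $P_x\psi_x\le\alpha_k$. The event $G(\hat x)<x$ is impossible if $k=0$. Otherwise its probability is at most

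$$P_x(1-\psi_{G^{-1}(x)})\le\beta_{k-1}=\delta-\alpha_k.$$

So the interval contains $x$ with probability at least $1-\delta$. The intervals are closed and the count law is continuous in $x$, so this probability is upper semicontinuous. The bound therefore extends to $x=1/5$, which proves (PC).

Finally, if $\delta\le0.1$ and $K\ge2$, then (6) and (9) give

$$Nw>\frac{1.757}{9.6\cdot0.0189}>9.$$

The construction thus applies at $n=N$. □

Let $N_D$ be defined by (7) with tests restricted to functions of $n_D$. Then $n_D^*=N_D$ for every $\delta<1/2$, by a simpler argument in the style of [2]. Proposition 2 and Lemmas 3–4 are unchanged. For $x\in[x_k,x_{k+1})$ with $x<x^\dagger$, take $\psi_x$ to be the binomial threshold test with miss probability $\beta_k$ at $G(x)$. These tests are automatically nested, and thinning bounds their sizes.

### 6.2 The primary readings save episodes

**Theorem 9 (strict finite-sample advantage).** For every $\delta\le0.1$, we have $n_D^*\ge120$ and

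$$n^*\le n_D^*-\lfloor n_D^*/120\rfloor<n_D^*.$$

*Proof.* The first claim follows from (6), with $I_{D,0}$ and $w<0.04$.

We show that, for a fixed pair $x<y$, the signs of 65 agreements can replace one disagreement bit. At parameter $v$, the number $Y$ of minus signs is binomial with success probability $\theta=p_-(v)/(1-2v)$. On $X$,

$$0.308\le\theta\le0.331,\qquad-\theta'=\eta/(1-2v)^2>0.498.$$

The mode $i$ of $Y$ is 20 or 21. By Stirling's bounds, every atom is at most $\sqrt{65/(2\pi i(65-i))}<1/9$.

Take a randomized lower-tail indicator $T$ of $Y$ whose mean $h(v)$ satisfies $h(x)=2x$. With $F_j=P_v(Y\le j)$,

$$-\operatorname{Cov}(T,Y)=\sum_j[\min(h,F_j)-hF_j].$$

The tent function $u\mapsto\min(h,u)-hu$ has area $h(1-h)/2$ and a single slope jump, of size 1. The nodes $F_j$ are at most $1/9$ apart. The trapezoid rule therefore bounds the sum below by $9h(1-h)/2-1/72$. This exceeds 0.96 for $h\in[0.32,0.4]$. In that range,

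$$h'=\frac{\theta'\operatorname{Cov}(T,Y)}{\theta(1-\theta)}>\frac{0.498\cdot0.96}{0.222}>2.$$

Since $h$ is increasing, $h(y)\ge2y$.

Now put $n=n_D^*$ and $J=\lfloor n/120\rfloor$. Consider any test of the recursion for $N_D$, and let $j$ be the least count in its support. Its power is at least 0.9, so Markov's inequality gives $j\le4n/9$.

Observe only $n-J$ full records. If they contain more than $j$ disagreements, the test equals 1 whatever the missing bits are. Otherwise they contain at least $5n/9-J\ge65J$ agreements. Use disjoint groups of 65 signs to supply the $J$ missing bits. The size is unchanged, and the power does not decrease.

Doing this for each pair $x_k,x_{k+1}$ shows that $n-J$ passes. Theorem 8 completes the proof. □

### 6.3 Optimal constants

Let $z(a)$ be the upper $a$-quantile of the standard normal law. For $\vartheta\in[1,\infty]$, let $d_\delta(\vartheta)$ be the infimum of those $d$ for which some sequence $a_k\in[0,\delta]$ satisfies

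$$z(a_k)+z(\delta-a_{k+1})\le d\min\{(44/19)^k,\vartheta\}\qquad(k\ge0). \tag{14}$$

Taking $k=0$ shows $d_\delta(\vartheta)\ge2z(\delta)$. The constant sequence $\delta/2$ shows $d_\delta(\vartheta)\le2z(\delta/2)$.

**Theorem 10 (sharp asymptotics).**

1. Fix $\delta<1/2$. If $w\to0$ and $w_{\rm cov}/w\to\vartheta$, then
$$n^*\sim\frac{d_\delta(\vartheta)^2}{I_0w^2},\qquad\frac{n^*}{n_D^*}\to\frac{I_{D,0}}{I_0}=0.9601\ldots.$$

2. Fix $\delta<1/2$ and put $\zeta=z(\delta/2)$. If $w=w_{\rm cov}\to0$, then
$$n^*=\frac{4\zeta^2}{I_0w^2}\Big[1-\mathfrak a\Big(\frac{2\nu w}{\zeta}\Big)^{2/3}+o(w^{2/3})\Big].$$
Here $-\mathfrak a=-2.3381\ldots$ is the largest zero of the Airy function Ai, and $\nu=1/x_0+I'(x_0)/(2I_0)=4.852\ldots$.

3. Fix γ and $b$. As $\delta\to0$, we have $n^*\sim\log(1/\delta)/\mathsf C$, where
$$\mathsf C=-\min_{0\le s\le1}\log\sum_jp_j(x_0)^{1-s}p_j(x_0+w)^s.$$

*Proof.* In parts 1 and 2 it suffices to treat $N$. The resulting estimates give $Nw\to\infty$, so Theorem 8 applies.

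Put $w_k=x_{k+1}-x_k$ and $d_k=w_k\sqrt{nI(x_k)}$. Suppose $n\asymp w^{-2}$ and $w_k\asymp w$. Under the two laws $x_k,x_{k+1}$, the log likelihood ratio has means $\mp d_k^2/2+O(w)$ and variances $d_k^2+O(w)$. Its summands are $O(w)$. The Berry–Esseen theorem gives

$$z(g_{n,k}(\beta))+z(\beta)=d_k+O(w), \tag{15}$$

uniformly for β in compact subsets of $(0,1)$. In particular, if both errors of a test are at most δ, both are bounded away from zero.

*Part 1.* If $w=w_{\rm cov}$, then $G(x)=(1+w/x_0)x$ on $X$. If $w=w_{\rm cost}\to0$, then $\gamma/b\to8/19$, and the second branch of (2) has limiting slope $44/19$. In both cases $K\to\infty$, and for each fixed $k$,

$$w_k/w\to\min\{(44/19)^k,\vartheta\}.$$

Suppose passing integers satisfy $w\sqrt{nI_0}\to d\in(0,\infty)$. By (15), a diagonal subsequential limit of the $\alpha_k$ satisfies (14). Hence $d\ge d_\delta(\vartheta)$.

Conversely, take a sequence satisfying (14) at some $d'<d$. We modify it so that $a_{j+1}=a_j$ for some $j$, with (14) strict at $d$ for $k\le j$.

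- If $\vartheta=\infty$, set $a_j=a_{j+1}=\delta/2$ for a sufficiently large $j$.
- If $\vartheta<\infty$, the terms with $k\ge1$ lie in a compact subset of $(0,\delta)$, and $\limsup(a_{k+1}-a_k)\ge0$. Replace $a_{j+1}$ by $a_j$ at an index where this decreases it or increases it by a sufficiently small amount.

By (15) and Lemma 3, integers with $w\sqrt{nI_0}\to d$ eventually pass. The same proof applies to $N_D$, with $I_{D,0}$ in place of $I_0$.

*Part 2.* Put $\epsilon=(2\zeta^2\nu w)^{1/3}$. For fixed $\mu\in\mathbb R$, choose $n$ with $w\sqrt{nI_0}=2\zeta-\mu\epsilon^2/\zeta+O(w)$. Since $w_k=wx_k/x_0$, uniformly for bounded $k\epsilon$,

$$d_k=2\zeta+\epsilon^2(k\epsilon-\mu+o(1))/\zeta.$$

When $z(a)=\zeta+v$, define $R(v)=z(a)+z(\delta-a)-2\zeta$. Convexity of $z$ on $(0,1/2)$ shows that $R$ increases away from zero on either side. Taylor expansion gives $R(v)=\zeta v^2+O(v^3)$. With $v_k=z(a_k)-\zeta$, condition (8) becomes

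$$v_k-v_{k+1}+R(v_{k+1})\le\epsilon^2(k\epsilon-\mu+o(1))/\zeta. \tag{16}$$

Suppose $\mu<\mu_1<\mathfrak a$. On $[0,\infty)$ put $U(\tau)=-\mathrm{Ai}'(\tau-\mu_1)/\mathrm{Ai}(\tau-\mu_1)$. Then $U^2-U'=\tau-\mu_1$. The choice $v_k=\epsilon U(k\epsilon)/\zeta$ therefore satisfies (16) on every bounded range, for small $w$.

Since $U(\tau)\sim\sqrt\tau$, there is a $\tau_1$ with $U'(\tau_1)<\mu_1-\mu$. Thus $U(\tau_1)^2<\tau_1-\mu$, and we may set $v_{j+1}=v_j$ at $j=\lfloor\tau_1/\epsilon\rfloor$. By Lemma 3, $n$ passes for small $w$.

Conversely, suppose $n$ passes along a sequence $w\to0$, and take $a_k=\alpha_k$. The $v_k$ are monotone, and they are bounded for bounded $k\epsilon$. Summing (16) gives $\sum R(v_k)=O(1)$ on each such range. By monotonicity, $v_k\to0$ uniformly for $k\epsilon$ in compact subsets of $(0,\infty)$.

Let $Y$ be smooth with compact support in $(0,\infty)$, and write $Y_k,Y_k'$ for its value and derivative at $k\epsilon$. Multiply (16) by $Y_{k+1}^2$ and sum by parts. The left side is

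$$\sum_k\big[2\epsilon v_kY_kY_k'+(\zeta+o(1))v_k^2Y_k^2\big]+o(\epsilon)\ \ge\ -\frac{\epsilon^2}\zeta\sum_k(Y_k')^2+o(\epsilon).$$

Divide by $\epsilon/\zeta$ and pass to the limit. This gives

$$\int_0^\infty\big[(Y')^2+(\tau-\mu)Y^2\big]\,d\tau\ge0.$$

The lowest Dirichlet eigenvalue of $-d^2/d\tau^2+\tau$ on the half-line is $\mathfrak a$, so $\mu\le\mathfrak a$.

The two directions give $w\sqrt{NI_0}=2\zeta-(\mathfrak a+o(1))\epsilon^2/\zeta$. Squaring proves the expansion.

*Part 3.* Let $e_n$ be the least sum of errors for the pair $x_0,x_1$. Passing requires $e_n\le2\delta$. By Lemma 3 with $j=0$, the condition $e_n\le\delta$ suffices. Chernoff's theorem [5] states that $-n^{-1}\log e_n\to\mathsf C$. Apply Theorem 8. □

## 7. Cost interpretation and scope

A calibration episode costs 0.19 model units in [1]. For $\delta\le0.1$, the least calibration charge is therefore exactly $0.19N$. The primary readings are already included in that charge. Using them always saves at least one episode, and it saves about 4% as the margin vanishes.

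At $\delta=0.1$, the bounds (1) place the limiting values of $n^*w^2$ between about 0.021 and 1.498. Theorem 10 gives:

| Regime as $w\to0$ | Limit of $n^*w^2$ |
|---|---|
| $w=w_{\rm cov}$ | $0.565\ldots$ |
| $w_{\rm cost}/w_{\rm cov}\to0$ | $0.343\ldots$ |

For the second row, the sequence $0.1,\ 10^{-5},\ 0.05,\ 0.05,\dots$ in (14), together with the bound $2z(\delta)$, gives $2.5631<d_{0.1}(\infty)<2.5632$. Thus $w$ and δ alone do not determine the leading constant.

One range remains unresolved. When $0.1<\delta<1/2$, $K\ge2$ and $Nw<9$, Theorem 8 gives only $N\le n^*\le\lceil9/w\rceil$. All results concern the stipulated model with a fixed sample size. Sequential stopping and dependence parameters above $1/25$ are not treated.

## 8. Attribution, reproducibility and review status

The model, the three-category reduction and the interval frontier come from [1]. Passing an error allowance along a recursion is the idea behind Push [2], and the construction of minimax intervals from tests appears in [3]. The auxiliary null in Lemma 5 follows the least-favourable-pair idea of [6]. Proposition 2 is a comparison of experiments in Blackwell's sense [7]. M. Huber [8] uses a related randomization to make Bernoulli relative error scale-free.

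The link between second-order minimax theory and Schrödinger operators is due to Levit [9]. An Airy correction for a different minimax problem appears in [10]. The contributions here are the nested interpolation of Section 5 and Theorems 8–10.

The decimal inequalities in Sections 3–6.2 can be checked by substituting $0.16\le x\le0.2$ into the displayed formulas. No proof relies on simulation or a computer search. This note was written by an AI system and has not been peer reviewed or formally verified.
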